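# FITTING A MULTIPLE REGRESSION FUNCTION WHEN ONLY THE REGIONS ARE KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cube $[0,1]^p$, $p\ge2$, is divided into $n$ regions with volumes between $1/(2n)$ and $2/n$, and $Y_j=g(x_j)+e_j$ is observed at one point of each region. The regions are known but the points are not. The function $g$ lies in a Hölder ball of order $s>1$, and the errors are independent with mean zero and variance at most $\sigma^2\le1$. We show that the minimax root mean integrated square error, minimized over partitions into convex regions, has the exact order
$$(\sigma^2/n)^{\frac{s}{2s+p}}+(\sigma^2/n^2)^{\frac{s}{2s+p+sp}}+n^{-\frac{2s}{p(s+1)}}+n^{-\frac{2}{p+1}} .$$
For fixed $\sigma>0$, partitions into arbitrary Borel sets do no better. Linear estimates cannot improve on $n^{-1/p}$ for any partition, and no estimate can do so on axis-parallel boxes or round regions. The optimal rate is faster than $n^{-1/p}$ when $s(p-2)>p$, and always when $\sigma=0$. It is attained by thin plates of varying orientation and a nonlinear estimate. If $p\ge4$, $s\ge(p+8)/6$, and the errors have a common variance and bounded fourth moments, that variance is estimated at the rate $n^{-4/(p+4)}$, which is optimal among partitions into connected regions.

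*Key words:* Function regression, optimal partition, coarsened regressors, rates of convergence, error variance.

## 1. INTRODUCTION.

Let $I=[0,1]^p$ be partitioned into regions $R_1,\dots,R_n$, and suppose that
$$Y_j=g(x_j)+e_j,\qquad x_j\in R_j,\quad j=1,\dots,n. \tag{1.1}$$
Following the univariate work of Priestley and Chao (1972), Ahmad and Lin (1982) proposed for this model the estimate
$$g_n(x)=a_n^{-p}\sum_{j=1}^nY_j\int_{R_j}k[(x-u)/a_n]\,du ,\tag{1.2}$$
where $k$ is a kernel and $a_n$ a bandwidth. For $p=1$ this is the estimate of Gasser and Müller (1979); see Daayeb et al. (2025) for a recent multivariate version. The regions are asked to have volumes of order $1/n$, and the points may be selected anywhere in them.

The estimate (1.2) never uses the points. It therefore applies when a measurement is known only to come from somewhere in a given plot, or when regressors are released only by class. Ahmad and Lin assert, in the proof of their Lemma 2, that the error due to the position of the points is of the order of the smoothing bias. This is not so in general, and the dimension-free rate in their Theorem 5 is incompatible with the lower bound of Stone (1982). The underlying question remains. How well can $g$ be estimated from the pairs $(R_j,Y_j)$, and how should the regions be chosen?

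We formulate it as follows. Let $p\ge2$ and $s>1$, and let $d$ be the largest integer less than $s$. Let $\mathcal G$ consist of the functions on $I$ whose derivatives of order at most $d$ are bounded by 1, and whose derivatives of order $d$ are Hölder of exponent $s-d$ with constant 1. Writing $\Delta$ for volume, call a Borel partition $\mathcal R=\{R_1,\dots,R_n\}$ *admissible* if
$$1/(2n)\le\Delta(R_j)\le2/n,\qquad j=1,\dots,n .$$
The lower bound excludes regions so small that they reveal their points. For $0\le\sigma\le1$ put
$$\rho(\mathcal R,\sigma)=\inf_{\hat g}\ \sup\Big\{E\int_I(\hat g-g)^2\Big\}^{1/2}. \tag{1.3}$$
Here $\hat g$ is any function of $\mathcal R$ and $Y_1,\dots,Y_n$. The supremum is over $g\in\mathcal G$, all nonrandom $x_j\in R_j$, and all independent errors with $Ee_j=0$ and $Ee_j^2\le\sigma^2$.

Our main result is that, uniformly in $\sigma$, the infimum of $\rho(\mathcal R,\sigma)$ over admissible partitions into convex regions has the exact order
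$$\varepsilon_n(\sigma)=(\sigma^2/n)^{\frac{s}{2s+p}}+(\sigma^2/n^2)^{\frac{s}{2s+p+sp}}+n^{-\frac{2s}{p(s+1)}}+n^{-\frac{2}{p+1}} . \tag{1.4}$$
For fixed $\sigma>0$ this is of order $n^{-s/(2s+p)}+n^{-2s/(2s+p+sp)}$, and it is then optimal among all admissible partitions. Thus Stone's rate can be reached without the points if and only if $s(p-2)\le p$.

Every region has diameter at least of order $n^{-1/p}$, so one might expect $n^{-1/p}$ to be a floor. It is a floor for (1.2) and all other linear estimates, and for all estimates based on boxes or round regions. By (1.4) it is not a floor for the problem. For fixed $\sigma>0$, the optimal exponent tends to $2/(p+2)$ as $s\to\infty$.

The reason is that $g$ varies by only about $w$ over a plate of thickness $w$ that is nearly tangent to a level surface. We construct one partition in which, for every $g$, a proportion $nw^p$ of the regions are of this kind, and an estimate that finds them from the data. The effective sample size is then $n^2w^p$, which gives the second term of (1.4). A Fourier inequality shows that no shape gives a larger proportion.

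The closest earlier work known to us is in approximation theory. Kochurov (1995) for $p=2$, and Davydov (2012) in general, obtained the order $n^{-2/(p+1)}$ for piecewise constant approximation by slicing cubes orthogonally to the gradient. Davydov showed that convex partitions saturate at this order; see also Davydov, Kozynenko and Skorokhodov (2019). We owe to this work the use of plates and the last term of (1.4). Those partitions are built from a known $g$, whereas ours is fixed before $g$ is chosen. Regression with regressors observed in given intervals is studied by Manski and Tamer (2002) and Fankhauser and Peled (2026), among others. Bettinger, Portier and Saumard (2026) show that elongated cells harm local averaging of Lipschitz functions. We know of no earlier treatment of (1.3) with the partition at our disposal.

Section 2 constructs the partition and the estimate, and bounds the risk. Section 3 treats the error variance. Section 4 contains the lower bounds.

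Throughout, $c$ and $C$ are positive constants depending only on $p$ and $s$ unless otherwise stated, $\asymp$ means equality up to such constants, and $n$ is sufficiently large. We write $\operatorname{osc}_Sf=\sup_Sf-\inf_Sf$ and $\|Z\|_q=(E|Z|^q)^{1/q}$. When $1/h$ is an integer, the $h^{-p}$ congruent cubes of side $h$ that partition $I$ are called *windows*.

## 2. THE PARTITION AND PROPERTIES OF $\hat g_n$.

Let $M=2^T$ with $T\ge1$, and let $\Gamma=\{-2M,\dots,2M\}^{p-2}$, a single point if $p=2$. Let $m$ be the least integer with $m^p>4(12M)^{p-2}$. We first fold $\Gamma$ into a $p$-dimensional grid of comparable size. Embeddings of this kind are familiar in computer science (Kosaraju and Atallah, 1988).

**LEMMA 1.** *There is a one-to-one map $\zeta:\Gamma\to\{0,\dots,m-1\}^p$ such that, if $q$ and $q'$ are neighbors in $\Gamma$, then $\zeta(q)$ and $\zeta(q')$ differ by at most 2 in each coordinate.*

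**PROOF.** Let $p\ge3$. Take $\alpha,\alpha'$ independent and uniform on $[0,1]^{p-2}$, and map $q$ to $(q,\lfloor\alpha\cdot q\rfloor,\lfloor\alpha'\cdot q\rfloor)$ modulo $m$. If $q\ne q'$ have the same image, then $q-q'=my$ for an integer vector $y\ne0$ with $|y|_\infty\le4M/m$. Moreover $\alpha\cdot y$ and $\alpha'\cdot y$ both lie within $1/m$ of an integer. For a given $y$ this has probability at most $4/m^2$, and there are at most $(12M/m)^{p-2}$ such $y$. So some $\alpha,\alpha'$ give a one-to-one map.

The images of neighbors differ cyclically by at most 1 in each coordinate. It remains to relabel the residues $0,-1,1,-2,2,\dots$ as $0,1,2,3,4,\dots$. ||

Put $K=2p+5$ and $L_0=(M/n)^{1/p}$, and suppose that $2KmL_0\le1/(2p)$. Define
$$H=\lfloor(2KmL_0)^{-1}\rfloor^{-1},\qquad L=\frac{H}{2Km},\qquad w=\frac1{nL^{p-1}} .$$
Then $L_0^p\le L^p<2L_0^p$, and hence
$$\frac{L}{2M}<w\le\frac LM,\qquad w\asymp M^{-\frac{p-1}{p}}n^{-\frac1p},\qquad H\asymp \frac{n^{-2/p}}{w}. \tag{2.1}$$
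Given any $w_0\in[n^{-2/(p+1)},n^{-1/p}]$, we can choose $T$ so that $w\asymp w_0$, and the supposition above holds for large $n$. We use only such $T$. Since $L=(nw)^{-1/(p-1)}$, it follows that
$$L^2\le Cw. \tag{2.2}$$

Divide $I$ into cubes of side $H$, called *tiles*. Divide each tile into $m^p$ blocks, and each block into $2^p$ subblocks of side $KL$. In every tile, assign to the pair $(r,q)\in\{1,\dots,p\}\times\Gamma$ the $r$-th subblock of block $\zeta(q)$.

Take the origin at the center of this subblock. Let $u_0$ be the $r$-th coordinate, and let $u=(u_1,\tilde u)$ be the other $p-1$ coordinates. Split the subblock into $K^{p-1}$ congruent prisms parallel to the $r$-th axis. In the central prism, where $|u|_\infty\le L/2$, put
$$y_i(u)=iw+\frac iMu_1+\frac qM\cdot\tilde u,\qquad S_i=\{y_i(u)\le u_0<y_{i+1}(u)\},\qquad -2M\le i<2M .$$
By (2.1), $0<y_{i+1}-y_i\le2w$ and $|y_i|\le(p+1)L$ for $|i|\le 2M$. So the $S_i$ are disjoint convex subsets of the prism, each of volume $wL^{p-1}=1/n$. We call them *plates*, and together they form the *fan* $(r,q)$.

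The rest of $I$ consists of unused subblocks, unused prisms, and the ends of the central prisms. Each such piece is convex and has volume $V\ge L^p\ge1/n$. Cut it by parallel hyperplanes into $\lfloor nV\rfloor$ or $\lceil nV\rceil$ parts of equal volume, choosing the roundings so that there are $n$ regions in all. With each cutting hyperplane assigned to one of its sides, we obtain an admissible partition $\mathcal R^*$ into convex regions.

The next lemma finds, in a tile, plates tangent to a level surface. The gradient may turn across the tile by much more than the angle $1/M$ between adjacent plates, so a fixed point argument is needed.

**LEMMA 2.** *Let $P$ be a polynomial and $Q$ a closed tile. Suppose that, for some $r$, $\partial_rP\neq0$ and $|\partial_lP|\le2|\partial_rP|$ on $Q$ for all $l$. Then there are a fan in $Q$ and a real number $i^*\in[-2M,2M]$ with the following property. For every $t\ge0$, the oscillation of $P$ over the union of the plates $S_i$ of this fan with $|i-i^*|\le2^{t+2}$ is at most*
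$$C\big(2^tw\sup_Q|\nabla P|+L^2\sup_Q\|\nabla^2P\|\big). \tag{2.3}$$

**PROOF.** The map $\beta=(\beta_1,\tilde\beta)=-(\partial_lP/\partial_rP)_{l\ne r}$ is continuous from $Q$ to $[-2,2]^{p-1}$. Let $z(q)$ be the center of the subblock that carries the fan $(r,q)$. Extend $q/M\mapsto z(q)$ by multilinear interpolation to a continuous map $Z:[-2,2]^{p-2}\to Q$.

By Brouwer's theorem, $b=\tilde\beta(Z(b))$ for some $b$; for $p=2$ there is nothing to solve. Put $x^*=Z(b)$ and $i^*=M\beta_1(x^*)$, and let $q$ be a vertex of a grid cell containing $Mb$. Then $|q/M-b|_\infty\le1/M$. By Lemma 1, the fan $(r,q)$ lies within distance $CL$ of $x^*$.

Let $x\in S_i$ with $|i-i^*|\le2^{t+2}$. Then $\nabla P(x^*)\cdot(x-z(q))=\partial_rP(x^*)[u_0-\beta(x^*)\cdot u]$, and by (2.1)
$$u_0-\beta(x^*)\cdot u=i^*w+(i-i^*)\Big(w+\frac{u_1}M\Big)+\Big(\frac qM-b\Big)\cdot\tilde u+O(w)=i^*w+O(2^tw).$$
Taylor's formula at $x^*$ now gives (2.3). ||

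For $0\le t\le T$, say that $S_i$ has *level* $t$ if $i$ is an odd multiple of $2^t$. Every $i^*\in[-2M,2M]$ lies within $2^t$ of an index of level $t$, and within 4 of two indices of level 0.

Let $\mathcal P$ be the space of polynomials of degree at most $d$, and let $J=\dim\mathcal P$. Choose $J$ interior points of $I$ at which interpolation from $\mathcal P$ is unique. All norms on $\mathcal P$ are equivalent, so sufficiently small disjoint closed cubes $A_1,\dots,A_J$ about these points satisfy
$$\max_I|P|\le C\max_\nu\Big|\int P\,d\lambda_\nu\Big| \tag{2.4}$$
for all $P\in\mathcal P$ and all probability measures $\lambda_\nu$ on $A_\nu$.

Fix a window $W$ of side $h\ge C_0H$, where $C_0$ is a large constant, and rescale the $A_\nu$ to $W$. Then (2.4) holds on $W$. The first and second derivatives of $P\in\mathcal P$ are bounded there by $C\sup_W|P|/h$ and $C\sup_W|P|/h^2$.

For nonconstant $P\in\mathcal P$, let $\mu=\max_l\max_{A_\nu}|\partial_lP|$, attained with $l=r$. On $A_\nu$ the polynomial $\partial_rP$ has Lipschitz constant at most $C\mu/h$. Hence $|\partial_rP|\ge\mu/2$ on a subcube of side $ch$. So there is an integer
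$$N\asymp(h/H)^p,$$
not depending on $P$, such that each $A_\nu$ contains $N$ tiles in which the conclusion of Lemma 2 holds. For constant $P$ that conclusion is trivial.

We can now define the estimate on $W$. Write $Y_S$, $x_S$, $e_S$ for the response, point and error of a plate $S$, and $\xi_S$ for its centroid. Start with $P_{T+1}=0$, and for $t=T,T-1,\dots,0$ take two steps.

(i) In each $A_\nu$, select the $N$ plates of level $t$ over which $P_{t+1}$ has the smallest oscillation, breaking ties in a fixed order.

(ii) Let $P_t\in\mathcal P$ solve the $J$ equations $\sum_S[P_t(\xi_S)-Y_S]=0$, one for the plates selected in each $A_\nu$.

By (2.4) the solution exists and is unique. Set $\hat g_n=P_0$ on $W$, and do the same in every window.

**THEOREM 1.** *If $g\in\mathcal G$ and $C_0H\le h\le1$, then for every choice of the points,*
$$\sup_{x\in I}\|\hat g_n(x)-g(x)\|_2\le C\big[h^s+w+\sigma(H/h)^{p/2}\big]. \tag{2.5}$$

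**PROOF.** Let $P^*$ be the Taylor polynomial of degree $d$ of $g$ at the center of $W$. On $W$ we have $|g-P^*|\le Ch^s$ and $|\nabla(g-P^*)|\le Ch^{s-1}$, and the first two derivatives of $P^*$ are bounded by $C$. Put $D_t=\sup_W|P_t-P^*|$.

Let $S$ be selected at a stage $t<T$. By Lemma 2, (2.2) and $2^tw\le L\le h$,
$$\operatorname{osc}_SP_{t+1}\le C\Big[2^tw\Big(1+\frac{D_{t+1}}h\Big)+L^2\Big(1+\frac{D_{t+1}}{h^2}\Big)\Big]\le C\Big[2^tw+\frac LhD_{t+1}\Big]. \tag{2.6}$$
Since $S$ has diameter at most $CL$, we also have $\operatorname{osc}_S(P^*-P_{t+1})\le CLD_{t+1}/h$. Therefore
$$|g(x_S)-P^*(\xi_S)|\le C[h^s+2^tw+(L/h)D_{t+1}].$$
At stage $T$ the same bound holds without its last term, because $\operatorname{osc}_SP^*\le CL\le C2^Tw$.

Apply (2.4) to $P_t-P^*$, with $\lambda_\nu$ uniform on the selected centroids. If $C_0$ is large enough, then
$$D_t\le C\big(h^s+2^tw+\max_\nu|\bar e_{t\nu}|\big)+\tfrac14D_{t+1}, \tag{2.7}$$
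where $\bar e_{t\nu}$ is the mean of the $N$ selected errors and the last term is absent for $t=T$.

The selection at stage $t$ depends only on responses of levels above $t$, which are independent of the errors of level $t$. Hence $\|\bar e_{t\nu}\|_2\le\sigma N^{-1/2}$. Iterating (2.7),
$$\|D_0\|_2\le C\sum_{t=0}^T4^{-t}(h^s+2^tw+\sigma N^{-1/2})\le C(h^s+w+\sigma N^{-1/2}),$$
and (2.5) follows. ||

**THEOREM 2.** *For $0\le\sigma\le1$, the parameters $T$ and $h$ can be chosen so that the left side of (2.5) is at most $C\varepsilon_n(\sigma)$. In particular, $\rho(\mathcal R^*,\sigma)\le C\varepsilon_n(\sigma)$.*

**PROOF.** Write $\varepsilon=\varepsilon_n(\sigma)$. Take $w\asymp\min(\varepsilon,n^{-1/p})$, which is permitted because $\varepsilon\ge n^{-2/(p+1)}$. By (2.1),
$$H\asymp\max(n^{-2/p}/\varepsilon,\ n^{-1/p}).$$
The third term of (1.4) gives $n^{-2/p}/\varepsilon\le\varepsilon^{1/s}$. Since $s>1$, it also gives $n^{-1/p}\le\varepsilon^{1/s}$. So we may take $h\asymp\varepsilon^{1/s}$ with $h\ge C_0H$. Then
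$$\sigma^2(H/h)^p\le C\max\Big(\frac{\sigma^2}{n^2\varepsilon^{p+p/s}},\ \frac{\sigma^2}{n\varepsilon^{p/s}}\Big)\le C\varepsilon^2,$$
by the first two terms of (1.4). ||

## 3. RATE OF CONVERGENCE OF $\hat\sigma_n^2$.

In this section the errors have a common variance $\sigma^2$, and $Ee_j^4\le1$. When the points are unknown, the variation of $g$ within a region inflates the residuals. We therefore use differences, as in Rice (1984), taken between plates tangent to a level surface.

Let $p\ge4$, and take
$$w\asymp n^{-2/(p+4)},\qquad h\asymp w^{3/(p+2)} .$$
Then $H\asymp w^{4/p}=o(h)$. In each window compute $P_1$, which uses no plate of level 0.

In each tile contained in the window, find the two plates $S,S'$ of level 0, belonging to a common fan, that minimize $\operatorname{osc}_{S\cup S'}P_1$. Retain the $N$ tiles with the smallest minima. Let $\hat\sigma_n^2$ be the mean of $(Y_S-Y_{S'})^2/2$ over the retained pairs of all windows.

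**THEOREM 3.** *Let $p\ge4$ and $s\ge(p+8)/6$. For every $g\in\mathcal G$ and every choice of the points,*
$$\|\hat\sigma_n^2-\sigma^2\|_2\le Cn^{-4/(p+4)} .$$

**PROOF.** We now have $\|\bar e_{t\nu}\|_4\le CN^{-1/2}$, so (2.7) gives $\|D_1\|_4\le C(h^s+w+w^2h^{-p/2})$.

For a retained pair put $\delta=g(x_S)-g(x_{S'})$. By Lemma 2, the bound (2.6) with $t=0$ holds over $S\cup S'$. Also $|\nabla(g-P_1)|\le C(h^{s-1}+D_1/h)$ on the window. Hence
$$|\delta|\le C[w+(L/h)(D_1+h^s)].$$
Using $L\le h$ and $L\le Cw^{1/2}$, we obtain
$$\|\delta\|_4\le C\big[w+w^{1/2}h^{s-1}+w^{5/2}h^{-(p+2)/2}\big]\le Cw ,$$
since $3(s-1)/(p+2)\ge1/2$.

There are $Nh^{-p}\asymp w^{-4}$ disjoint pairs, and $\hat\sigma_n^2-\sigma^2$ is the mean over them of
$$\big[\tfrac12(e_S-e_{S'})^2-\sigma^2+\delta(e_S-e_{S'})\big]+\tfrac12\delta^2 .$$
Given the errors of positive level, the bracketed terms are independent and centered, with bounded variance. Their mean thus has $L^2$ norm at most $Cw^2$. By Minkowski's inequality, so has the mean of $\delta^2$. ||

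## 4. OPTIMAL CHOICE OF THE REGIONS.

We first show that both the shape of the regions and the nonlinearity of the estimate are needed.

**THEOREM 4.** *Let $\mathcal R$ be admissible and $0\le\sigma\le1$.*

*(a) For a linear estimate $\hat g=\sum_jY_jv_j$ with $v_j\in L^2(I)$, such as (1.2), the supremum in (1.3) is at least $cn^{-1/p}$.*

*(b) Suppose that each region is an axis-parallel box or contains a ball of radius $\gamma n^{-1/p}$. Then $\rho(\mathcal R,\sigma)\ge cn^{-1/p}$, where $c$ may depend on $\gamma$.*

**PROOF.** (a) Let $B$ be the supremum and $\lambda_j=\int v_j$. Then $|\sum\lambda_jg(x_j)-\int g|\le B$ for all $g\in\mathcal G$ and all points. We may assume $B\le1/2$, and then $g\equiv1$ gives $\sum|\lambda_j|\ge1/2$.

Let $b_{jl}$ be the width of $R_j$ in coordinate $l$. Since $\prod_lb_{jl}\ge1/(2n)$, we have $\sum_lb_{jl}\ge p(2n)^{-1/p}$. Hence $\sum_j|\lambda_j|b_{jl}\ge\frac12(2n)^{-1/p}$ for some $l$. Take $g$ to be the $l$-th coordinate function. As the points vary, $\sum\lambda_jg(x_j)$ has oscillation $\sum_j|\lambda_j|b_{jl}$, and this is at most $2B$.

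(b) Let $g_0$ be the sum of the coordinates divided by $2p$. Its range over each region contains an interval of length $cn^{-1/p}$. So $g_0$ and $g_0+\frac12cn^{-1/p}$ take a common value in every region. With suitable points, they give the same data. ||

The remaining bounds rest on the fact that a set of given volume is thin for few slopes. For convex sets this follows from the Blaschke–Santaló inequality. The proof below covers all compact sets and uses the Fourier method for projections (see Mattila, 2015). We write $|a\cdot R|$ for the Lebesgue measure of $\{a\cdot x:x\in R\}$.

**LEMMA 3.** *If $R\subset\mathbb R^p$ is compact with volume $v>0$, and $\tau>0$, then*
$$\Delta\{a\in\mathbb R^p:|a\cdot R|\le\tau\}\le(4\tau)^p/v .$$

**PROOF.** Let $F(\xi)=\int_Re^{-2\pi i\xi\cdot x}dx$, and let $a\ne0$ satisfy $|a\cdot R|\le\tau$. The function $y\mapsto F(ya)$ is the Fourier transform of a density of mass $v$ supported on $a\cdot R$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\int|F(ya)|^2dy\ge v^2/\tau$. Since $|F|\le v$,
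$$\int_{|y|>1/(4\tau)}|F(ya)|^2dy\ge\frac{v^2}{2\tau}.$$
On the other hand, $\int_{\mathbb R^p}|F(ya)|^2da=v|y|^{-p}$. So the left side, integrated over all $a$, equals $2v(4\tau)^{p-1}/(p-1)$. Markov's inequality finishes the proof. ||

Choose a compact $R_j'\subset R_j$ of volume at least $1/(4n)$, and call $R_j$ *$\tau$-thin* if $|a\cdot R_j'|\le\tau$. Averaging over $a\in\mathcal A=[-\frac1{2p},\frac1{2p}]^p$ shows that, for some $a\in\mathcal A$,
$$\text{at most }\min(n,\,Cn^2\tau^p)\text{ regions are }\tau\text{-thin.} \tag{4.1}$$

Fix a smooth $\phi\not\equiv0$, with $0\le\phi\le1$, supported in the interior of $I$. Let $\phi_k$ be its copy rescaled to the $k$-th window $W_k$. For $a\in\mathcal A$ and $\omega_k\in\{0,1\}$, put
$$g_\omega(x)=a\cdot x+\varepsilon\sum_k\omega_k\phi_k(x),\qquad\varepsilon=c_0h^s .$$
For small $c_0$ these functions belong to $\mathcal G$. Take $N(0,\sigma^2)$ errors. The points may depend on $\omega$ and may be drawn at random, since an average risk never exceeds the supremum.

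We use Assouad's lemma (Tsybakov, 2009, Chapter 2) in the following form. Suppose that, for at least half of the $k$, changing $\omega_k$ alone always changes the law of the data by a Kullback divergence of at most $1/2$. Each such window contributes at least $\varepsilon^2h^p\int\phi^2/16$ to the Bayes risk under the uniform prior. Consequently
$$\rho(\mathcal R,\sigma)\ge c\varepsilon. \tag{4.2}$$

**THEOREM 5.** *Let $\mathcal R$ be admissible and $0\le\sigma\le1$. If the regions are connected, then $\rho(\mathcal R,\sigma)$ is at least $c$ times the sum of the first three terms of (1.4). If they are convex, then $\rho(\mathcal R,\sigma)\ge c\varepsilon_n(\sigma)$. Hence, with Theorem 2,*
$$\inf_{\mathcal R\ \mathrm{admissible,\ convex}}\rho(\mathcal R,\sigma)\asymp\varepsilon_n(\sigma).$$

**PROOF.** Choose $a$ by (4.1) with $\tau=\varepsilon$. A region that is not thin contains points $x',x''$ with $a\cdot x''-a\cdot x'>\varepsilon$. Then $g_\omega(x')\le a\cdot x''\le g_\omega(x'')$ for every $\omega$. By connectedness, $g_\omega$ takes the value $a\cdot x''$ somewhere in the region. Place $x_j$ there. The law of $Y_j$ is then free of $\omega$.

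In each of the $n_*$ thin regions, fix any point. At least half of the windows contain at most $2n_*h^p$ of these points. For those windows the divergence is zero if $2n_*h^p<1$, and is at most $n_*h^p\varepsilon^2/\sigma^2$ if $\sigma>0$. By (4.1) and $h^p\asymp\varepsilon^{p/s}$, the bound (4.2) holds as soon as one of
$$n\varepsilon^{2+p/s}\le c\sigma^2,\qquad n^2\varepsilon^{2+p+p/s}\le c\sigma^2,\qquad n^2\varepsilon^{p+p/s}\le c$$
is satisfied. These give the first three terms of (1.4). The first term needs no connectedness, since all the points may be held fixed.

Now let the regions be convex. Put $z=(-1,0,\dots,0)$ and $f(x)=|x-z|^2$. Let $R$ be a region, $\tau=\operatorname{osc}_Rf$, and $x_0$ the point of the closure of $R$ nearest to $z$. For $x\in R$,
$$|x-x_0|^2+2(x_0-z)\cdot(x-x_0)\le\tau ,$$
and both terms are nonnegative by convexity. Since $|x_0-z|\ge1$, the region lies in a slab of thickness $\tau/2$ and in a ball of radius $\tau^{1/2}$. Thus $1/(2n)\le C\tau^{(p+1)/2}$.

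For suitably small $c$ and $c'$, the functions $cf$ and $cf+c'n^{-2/(p+1)}$ therefore belong to $\mathcal G$ and take a common value in every region. This gives the fourth term. ||

In a disconnected region two functions need not share a value. For fixed $\sigma>0$ it is enough to match moments, a device used for lower bounds by Lepski, Nemirovski and Spokoiny (1999).

**THEOREM 6.** *Fix $0<\sigma\le1$. For every admissible partition,*
$$\rho(\mathcal R,\sigma)\ge c\big(n^{-s/(2s+p)}+n^{-2s/(2s+p+sp)}\big),$$
*where $c$ may depend on $\sigma$. This order is attained by $\mathcal R^*$.*

**PROOF.** The last assertion is Theorem 2, and the first term was obtained above. For the second, take $\varepsilon\asymp n^{-2s/(2s+p+sp)}$. Fix an integer $\kappa$, depending only on $p$ and $s$, with $nh^{4\kappa-2}\to0$.

Let $\ell_j$ be the number of windows that meet $R_j$. One of these windows, $W_{k(j)}$, contains a compact subset $R_j'$ of $R_j$ with volume at least $1/(4n\ell_j)$. Now call $j$ thin if $|a\cdot R_j'|\le2\kappa\varepsilon$. By Lemma 3 we can choose $a\in\mathcal A$ with
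$$\sum_{j\text{ thin}}1/\ell_j\le Cn^2\varepsilon^p. \tag{4.3}$$

Let $\varphi$ be the $N(0,\sigma^2)$ density. The points will be drawn independently. Every $Y_j$ then has a density at least $\min_{|\mu|\le1}\varphi(y-\mu)$, and for each fixed $l$,
$$\int\frac{\max_{|\mu|\le1}|\varphi^{(l)}(y-\mu)|^2}{\min_{|\mu|\le1}\varphi(y-\mu)}\,dy<\infty. \tag{4.4}$$

For thin $j$, fix one point of $R_j$ in each window that it meets, and draw $x_j$ uniformly from these $\ell_j$ points. Changing $\omega_k$ affects $Y_j$ for at most $\ell_j$ values of $k$. By (4.4) with $l=1$, each such change has $\chi^2$ divergence at most $C\varepsilon^2/\ell_j^2$.

If $j$ is not thin, then $R_j'$ contains points $\xi_1,\dots,\xi_\kappa$ for which the numbers $t_i=a\cdot\xi_i$ increase by steps larger than $\varepsilon$. Put $t_i'=t_i+\varepsilon\phi_{k(j)}(\xi_i)$. If $t_i'=t_i$ for some $i$, take $x_j=\xi_i$. Otherwise
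$$t_1<t_1'<t_2<\dots<t_\kappa<t_\kappa' .$$
The divided difference on these $2\kappa$ nodes has coefficients of alternating sign and annihilates polynomials of degree at most $2\kappa-2$. So there are probability vectors $\pi$ on the $t_i$ and $\pi'$ on the $t_i'$ with the same moments up to that order.

Take $x_j=\xi_i$ with probability $\pi_i$ if $\omega_{k(j)}=0$, and with probability $\pi_i'$ if $\omega_{k(j)}=1$. All the nodes lie within $Ch$ of $t_1$. By Taylor's formula and (4.4) with $l=2\kappa-1$, the two laws of $Y_j$ have $\chi^2$ divergence at most $Ch^{4\kappa-2}$.

The Kullback divergence is additive over $j$ and is bounded by the $\chi^2$ divergence. The bounds just obtained do not depend on $\omega$. By (4.3), their total for a change of $\omega_k$, averaged over $k$, is at most
$$Ch^p\big(n^2\varepsilon^{p+2}+nh^{4\kappa-2}\big).$$
This is at most $1/4$ if $\varepsilon$ is a small enough multiple of $n^{-2s/(2s+p+sp)}$. Hence (4.2) applies. ||

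Finally we show that the rate in Theorem 3 cannot be improved with connected regions. The variance is confounded with a random displacement of the mean, as in Cai, Levine and Wang (2009); here the displacement comes from the points.

**THEOREM 7.** *Let $p\ge4$, and let $\mathcal R$ be admissible with connected regions. Under the error assumptions of Section 3, every estimate of $\sigma^2$ has maximum root mean square error at least $cn^{-4/(p+4)}$. For the partitions of Theorem 4(b) the bound is $cn^{-2/p}$.*

**PROOF.** Let $G$ be standard normal. Let $Z$ have the $p$-point Gauss–Hermite distribution, so that $|Z|\le B$ for a constant $B$, and $EZ^l=EG^l$ for $l<2p$. Put $\varepsilon=c_1n^{-2/(p+4)}$ and $g(x)=a\cdot x$, with $a$ given by (4.1) for $\tau=2B\varepsilon$. On a region that is not thin, the range of $g$ contains an interval $[t_j-B\varepsilon,t_j+B\varepsilon]$.

Consider two hypotheses. Under the first, the errors are $N(0,\frac14+\varepsilon^2)$ and $g(x_j)=t_j$. Under the second, the errors are $N(0,\frac14)$ and $g(x_j)=t_j+\varepsilon Z_j$, where the $Z_j$ are independent copies of $Z$. In the thin regions use the same fixed point under both.

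A thin region contributes at most $C\varepsilon^4$ to the Kullback divergence of the second law from the first. For any other region, the first density is at least $c$ times the $N(t_j,\frac14)$ density. Expansion in Hermite polynomials then bounds its contribution by
$$C\sum_{l\ge2p}\frac{(2\varepsilon)^{2l}(EZ^l-EG^l)^2}{l!}\le C\varepsilon^{4p}.$$
The total is at most $C(n^2\varepsilon^{p+4}+n\varepsilon^{4p})$, which is below $1/2$ for small $c_1$. The two variances differ by $\varepsilon^2$, and the first claim follows.

For the second claim, take $g=g_0$ from Theorem 4(b) and $\varepsilon=c_1n^{-1/p}$. The range of $g$ on every region then contains an interval of the required length, and $n\varepsilon^{4p}\to0$. ||

**REMARK.** Suppose that each convex region supplies $k$ responses, at $k$ unknown points. Their mean equals $g$ at some point of the region, plus an error of variance at most $\sigma^2/k$. Conversely, when the $k$ points coincide and the errors are normal, the mean is sufficient. The optimal rate is therefore $\varepsilon_n(\sigma/\sqrt k)$, so (1.4) also covers data released in classes of $k$ individuals.

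We close with what is not settled here. The partition and the estimate depend on $s$ and on the bound $\sigma$, and no adaptation is claimed. When $s\le p$, the third term of (1.4) dominates the fourth, so $\mathcal R^*$ is optimal among connected partitions at every noise level. When $s>p$ and $\sigma$ is so small that the fourth term dominates, we have proved optimality only among convex partitions, and curved regions may do better.

## REFERENCES

AHMAD, I.A. and LIN, P.E. (1982). Fitting a multiple regression function. FSU Statistics Report M650, Florida State University.

BETTINGER, J., PORTIER, F. and SAUMARD, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

CAI, T.T., LEVINE, M. and WANG, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.*, 100, 126–136.

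DAAYEB, H., GENEST, C., KHARDANI, S., KLUTCHNIKOFF, N. and OUIMET, F. (2025). On the Dirichlet-kernel Gasser–Müller estimator and its competitors for fixed design regression on the simplex. arXiv:2502.08461.

DAVYDOV, O. (2012). Approximation by piecewise constants on convex partitions. *J. Approx. Theory*, 164, 346–352.

DAVYDOV, O., KOZYNENKO, O. and SKOROKHODOV, D. (2019). Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005.

FANKHAUSER, M. and PELED, G.J. (2026). Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345.

GASSER, T. and MÜLLER, H.G. (1979). Kernel estimation of regression functions. *Lecture Notes in Math.*, 757, 23–68.

KOCHUROV, A.S. (1995). Approximation by piecewise constant functions on the square. *East J. Approx.*, 1, 463–478.

KOSARAJU, S.R. and ATALLAH, M.J. (1988). Optimal simulations between mesh-connected arrays of processors. *J. Assoc. Comput. Mach.*, 35, 635–650.

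LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221–253.

MANSKI, C.F. and TAMER, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica*, 70, 519–546.

MATTILA, P. (2015). *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press.

PRIESTLEY, M.B. and CHAO, M.T. (1972). Non-parametric function fitting. *J. Royal Statist. Soc. (B)*, 34, 385–392.

RICE, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.*, 12, 1215–1230.

STONE, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1040–1053.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
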